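# Odd Cycles Decide Which Degree-Normalized Motif Counts Can Be Learned on Random Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graph statistics count a small motif and divide by powers of the vertex degrees. An algorithm that sees only random balls does not know these degrees, and we ask when it can estimate such a count anyway. The bounded normalizations of a connected motif form a polyhedron, and the scale-free ones form one of its facets. In the relative interior of this facet, the count is estimable if and only if every edge of the motif lies on an odd cycle. In that case $\mathrm{poly}(1/\epsilon)$ queries suffice, and otherwise the query complexity is $\Theta(n^{1/3})$. For graphs whose adjacent degrees are comparable, we classify all normalizations. Among such graphs of intermediate density, we also characterize the inputs at which the scale-free counts are continuous. The criterion is again a condition on odd cycles.

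## 1 Introduction

Division by degrees is the usual way to make a graph statistic insensitive to density. Clustering coefficients, the Randić index [12], and the propagation rules of GraphSAGE [7] and GCN [9] all use it. They differ in how the exponents are distributed among the vertices of a small pattern.

Maehara and NT [11] studied learning from random vertices, random neighbors and adjacency tests. They identified the parameters estimable from constantly many such queries with the uniformly continuous functions in their randomized Benjamini–Schramm topology. Their model has no degree query. Nevertheless, the clustering coefficient is estimable, because the sampling probabilities supply exactly the degrees in its denominator.

This suggests the question "*Which degree normalizations can be computed without knowing the degrees?*" Sampling probabilities supply only integer exponents, so one might expect fractional ones to be out of reach. The answer depends on parity. For example, the weight $\prod_v d_v^{-(k-1)/k}$, summed over the closed walks of length $k$ and divided by the number of vertices, is estimable exactly when $k$ is odd.

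**Contributions.**

- On arbitrary graphs, we prove an odd-cycle dichotomy for scale-free counts, with complexity $\mathrm{poly}(1/\epsilon)$ on one side and $\Theta(n^{1/3})$ on the other (Theorem 4).
- On graphs with comparable adjacent degrees, we classify every connected motif with every real exponent vector (Theorem 6).
- Among such graphs of intermediate density, we characterize where the scale-free counts are continuous. Continuity of the Randić index alone implies continuity of all of them (Theorem 8).
- We show that the mean output of a GCN of any depth is not estimable, even on nearly regular graphs (Proposition 9).

All the negative results on bounded counts come from one operation, which changes degree ratios without changing what a random ball looks like (Lemma 7).

## 2 Related Work

**Estimable Parameters.** The closest work is [11], which gives the topological criterion and verifies it for individual examples. Cohen-Steiner et al. [5] estimate the spectrum of the normalized Laplacian through return probabilities, which are normalized cycle counts with all exponents equal to one. Random neighbor queries are also used to characterize one-sided property testing [6, 10]. We know of no earlier classification of degree normalizations.

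**Constant-Time GNNs.** Sato et al. [14] approximate vertex embeddings in constant time, including those of GCN under an additional condition. Their model has a degree oracle. We show that this oracle cannot be removed.

**Sublinear Counting.** Subgraph counting is usually studied with degree queries [2]. Janson and Kurauskas [8] estimate unnormalized counts using rooted spanning trees and a tail assumption on the degrees. Beretta et al. [3] prove tight polynomial bounds for the average degree in several models with degree queries. Our lower bounds concern bounded parameters, which are easy in those models.

**Borrowed Tools.** We mix sampling distributions as in Veach and Guibas [15]. We compare the sizes of two sets through their overlap as in Bharat and Broder [4], and estimate sizes by collisions as in [13]. The construction for Theorem 4(a) adapts the product instances that make join-size bounds tight under simple degree constraints [1]. We claim no novelty for that method.

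## 3 Preliminaries

### 3.1 Graphs and Motifs

Graphs are finite, simple and undirected. The input $G$ has $n$ vertices, and $d_x$ is the degree of $x$. For $K>1$, we call $G$ *$K$-balanced* if $d_x\le Kd_y$ whenever $x$ and $y$ are adjacent.

A *motif* is a connected graph $F$ with vertex set $V$, where $k=|V|\ge2$. Its *blocks* are its bridges and its maximal 2-connected subgraphs. For $\alpha\in\mathbb R^V$ and $S\subseteq V$, write $\alpha(S)=\sum_{v\in S}\alpha_v$.

**Definition 1 (Normalized Motif Count).** For $\alpha\in\mathbb R^V$, let
$$t_{F,\alpha}(G)=\frac1n\sum_{\varphi\in\mathrm{Hom}(F,G)}w_\alpha(\varphi),\qquad w_\alpha(\varphi)=\prod_{v\in V}d_{\varphi(v)}^{-\alpha_v}.$$

Replacing every vertex of $G$ by $s$ nonadjacent copies multiplies this count by $s^{k-1-\alpha(V)}$. We therefore call $\alpha$ *scale-free* if $\alpha(V)=k-1$.

**Example 2.** A triangle with $\alpha=(2,0,0)$ gives the mean local clustering coefficient, with denominator $d_x^2$. An edge with $\alpha=(\frac12,\frac12)$ gives $2/n$ times the Randić index. We denote the latter count by $\mathrm{Ra}(G)$. Both are scale-free.

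Let $\mathcal T$ be the set of rooted spanning trees $\tau=(T,r)$ of $F$. The number of children of $v$ in $\tau$ is $c_\tau(v)=\deg_T(v)-1+\mathbf 1[v=r]$. Define
$$\mathcal Q_F=\mathrm{conv}\{c_\tau:\tau\in\mathcal T\},\qquad \mathcal P_F=\mathcal Q_F+\mathbb R_{\ge0}^V .$$
Moving the root from $u$ to $v$ adds $e_v-e_u$ to $c_\tau$. Thus $\mathcal Q_F$ affinely spans the scale-free hyperplane and is a facet of $\mathcal P_F$.

### 3.2 Computational Model

We use the random neighborhood model of [11]. The query SampleVertex returns a uniform vertex. SampleNeighbor returns a uniform neighbor of a known vertex, or reports that it has none. IsAdjacent tests two known vertices. Vertex names reveal only equality.

A parameter is *estimable* if, for every $\epsilon>0$, a number of queries independent of the input gives additive error below $\epsilon$ with probability at least $1-\epsilon$. It is *efficiently estimable* if this number is $\mathrm{poly}(1/\epsilon)$. It has *complexity $\Theta(n^{1/3})$* if, for every sufficiently small fixed $\epsilon$, this many queries are necessary and sufficient when $n$ is given to the algorithm. Constants and polynomial degrees may depend on $F$, $\alpha$ and $K$.

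Two sequences $(G_i)$ and $(H_i)$ are *indistinguishable* if every algorithm with boundedly many queries and output in $[0,1]$ has expected outputs on $G_i$ and $H_i$ that differ by $o(1)$. Here the algorithm is not given $n$. By [11, Theorem 7], this says that the sampling distance between $G_i$ and $H_i$ tends to zero. Our proofs use only the algorithmic formulation.

## 4 Tree Sampling with Degree Comparison

To *sample along* $\tau$, map the root to a uniform vertex and each child to a uniform neighbor of the image of its parent. An isolated root counts as a failure. Each homomorphism $\varphi$ is produced with probability $w_{c_\tau}(\varphi)/n$. Hence, if $\tau$ is uniform in a nonempty set $\mathcal T'\subseteq\mathcal T$,
$$t_{F,\alpha}(G)=\mathbb E\big[\mathbf 1[\varphi\in\mathrm{Hom}(F,G)]\,\psi(\varphi)\big],\qquad \psi=\frac{|\mathcal T'|\,w_\alpha}{\sum_{\tau\in\mathcal T'}w_{c_\tau}}. \tag{1}$$
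If $\mathcal T'=\mathcal T$ and $\alpha\in\mathcal P_F$, then $w_\alpha\le\max_\tau w_{c_\tau}$, so $\psi\le|\mathcal T|$. With degree queries, (1) would therefore estimate every such count. Without them, we use the following procedure.

**Algorithm 1: Overlap$(x,y;\delta,\eta)$.**

1. Sample neighbors of $x$, and let $\hat p$ be the fraction adjacent to $y$.
2. Sample neighbors of $y$, and let $\hat q$ be the fraction adjacent to $x$.
3. If $\min(\hat p,\hat q)\ge\delta/2$, return $\hat q/\hat p$. Otherwise return $\bot$.

Call $x$ and $y$ *$\delta$-close* if they have at least $\delta\max(d_x,d_y)$ common neighbors.

**Lemma 3.** Let $0<\delta,\eta<1/2$, and let $x,y$ be non-isolated vertices of any graph. With $\mathrm{poly}(1/\delta,1/\eta)$ queries, both of the following hold with probability at least $1-\eta$. Overlap returns either $\bot$ or $d_x/d_y$ up to a factor $e^{\pm\eta}$. It does not return $\bot$ if $x$ and $y$ are $\delta$-close.

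## 5 Main Result

This section states the classifications. Appendix A contains the proofs.

### 5.1 Arbitrary Graphs: The Odd-Cycle Dichotomy

**Theorem 4.** Let $F$ be a motif and $\alpha\in\mathbb R^V$.

- (a) The count $t_{F,\alpha}$ is bounded if and only if $\alpha\in\mathcal P_F$. In that case it can be estimated with $O(n^{1/3})$ queries for each fixed $\epsilon$, given $n$.
- (b) If $\alpha$ is in the interior of $\mathcal P_F$, the count is efficiently estimable.
- (c) Let $\alpha$ be in the relative interior of $\mathcal Q_F$. If every edge of $F$ lies on an odd cycle, the count is efficiently estimable. Otherwise it has complexity $\Theta(n^{1/3})$.

Unbounded parameters are not estimable [11, Appendix D]. In case (b), vertices of large degree contribute almost nothing. The main case is (c), where they do contribute and their degrees cannot be learned.

The reason for (c) is that a cycle with non-negligible weight forces its vertices at distance two to share many neighbors. Overlap then compares their degrees. Steps of length two reach every vertex of an odd cycle, but only half of an even one.

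### 5.2 Balanced Graphs: All Exponents

Call two vertices of $F$ *linked* if they are the ends of a two-edge path contained in a cycle of $F$. The *classes* of $F$ are the equivalence classes generated by this relation.

**Lemma 5.** A non-bipartite block lies in one class. A bipartite block meets exactly two classes, one on each side. There is a single class if and only if every edge lies on an odd cycle. For each class $C$, the number
$$\lambda_C(\alpha)=\alpha(C)-\sum_{v\in C}(\deg_T(v)-1)$$
does not depend on the spanning tree $T$.

For scale-free $\alpha$, the numbers $\lambda_C(\alpha)$ sum to one. If $\alpha$ is the mean of $c_\tau$ for a random $\tau$, then $\lambda_C(\alpha)$ is the probability that the root lies in $C$.

**Theorem 6.** Fix $K>1$ and restrict the inputs to $K$-balanced graphs. Let $F$ be a motif and $\alpha\in\mathbb R^V$.

- (a) If $\alpha(V)<k-1$, the count $t_{F,\alpha}$ is unbounded.
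- (b) If $\alpha(V)>k-1$, it is efficiently estimable.
- (c) If $\alpha(V)=k-1$, it is efficiently estimable when $\lambda_C(\alpha)\in\{0,1\}$ for every class $C$. Otherwise it has complexity $\Theta(n^{1/3})$.

The lower bound holds even on graphs whose positive degrees are all within a factor $K$ of one another.

### 5.3 Twisting a Graph

Let $a,b$ be positive integers and let $m$ be a multiple of $ab$. Let $Z$ be the disjoint union of the two *sides*
$$L=[m]\times[ma/b]\times[mb],\qquad R=[m]\times[mb/a]\times[ma].$$
Their sizes are $am^3$ and $bm^3$. Two points are *0-partners* if they lie on opposite sides and have the same first coordinate. They are *1-partners* if they lie on the same side and have the same second coordinate; they may be equal. Each point $z$ has exactly $D(z)$ partners of each kind, where $D=bm^2$ on $L$ and $D=am^2$ on $R$.

Let $G$ have no isolated vertex, and let $E_0\subseteq E(G)$. Edges in $E_0$ have *type 0* and the others have *type 1*. The *twist* of $(G,E_0)$ has vertex set $V(G)\times Z$. It joins $(x,z)$ to $(x',z')$ when $xx'$ is an edge of some type $i$ and $z,z'$ are $i$-partners. The degree of $(x,z)$ is $d_xD(z)$.

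A closed walk in $G$ is *consistent* if all its edges have type 1, or if all have type 0 and its length is even. The *ideal oracle* of $(G,E_0)$ maintains a rooted forest whose nodes carry hidden labels in $V(G)$:

- SampleVertex creates a root with a uniform label.
- SampleNeighbor creates a child whose label is a uniform neighbor of the label of its parent.
- Distinct nodes are reported as distinct vertices.
- Two nodes are reported adjacent exactly when they lie in one tree, their labels are adjacent, and that edge together with the labels on the tree path forms a consistent closed walk.

This oracle does not depend on $a$, $b$ or $m$.

**Lemma 7 (Twisting).** The runs of a $q$-query algorithm on the twist and on the ideal oracle can be coupled so that they differ with probability $O(q/m+q^2/m^2)$. The implied constant depends only on $a$ and $b$.

Thus the factor $a/b$, by which degrees change across type-0 edges, is hidden from the algorithm.

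### 5.4 Points of Continuity

We now ask at which inputs the counts are continuous. A sequence $(G_i)$ has *intermediate density* if its minimum degree tends to infinity and its maximum degree is $o(|V(G_i)|)$. This is the range between bounded-degree graphs and dense graphs, where neither collisions nor adjacency to random vertices reveals a degree.

Let $W$ be the transition matrix of simple random walk on $G$. Let $\mu_G(x,y)=W(x,y)/n$ be the law of a uniform vertex and a uniform neighbor. For an edge $xy$, define
$$\rho(x,y)=d_x\sum_{j\ge1}2^{-j}\,W^{2j}(x,y).$$
This is symmetric by reversibility. It measures the weight of the short odd closed walks through $xy$.

**Theorem 8.** For a sequence $(G_i)$ of $K$-balanced graphs of intermediate density, the following are equivalent.

1. $\displaystyle\lim_{\gamma\to0}\limsup_{i\to\infty}\mu_{G_i}(\rho\le\gamma)=0$.
2. Every sequence $(H_i)$ indistinguishable from $(G_i)$ satisfies $t_{F,\alpha}(G_i)-t_{F,\alpha}(H_i)\to0$ for all motifs $F$ and all $\alpha\in\mathcal Q_F$.
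3. Every sequence $(H_i)$ indistinguishable from $(G_i)$ satisfies $\mathrm{Ra}(G_i)-\mathrm{Ra}(H_i)\to0$.

The graphs $H_i$ are unrestricted. For example, the rook's graphs $K_i\square K_i$ satisfy condition 1, since $\rho\ge(i-2)/(4i-4)$ on every edge. Hypercubes have $\rho=0$, so random balls cannot distinguish them from graphs with a different value of $\mathrm{Ra}$.

## 6 Theoretical Applications

### 6.1 Graph Convolution

Let $A$ and $\mathbf D$ be the adjacency and degree matrices, and put $M_\theta=\mathbf D^{-\theta}A\mathbf D^{\theta-1}$, with zero rows and columns at isolated vertices. Mean aggregation is $\theta=1$, and the symmetric normalization of GCN is $\theta=1/2$.

**Proposition 9.** For every depth $\ell\ge1$ and every $0<\theta<1$, the parameter $n^{-1}\mathbf 1^\top M_\theta^\ell\mathbf 1$ has complexity $\Theta(n^{1/3})$. The lower bound also holds with the self-loops of [9].

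This parameter is the mean output of a ReLU network with constant inputs and unit weights.

**Comparison with Existing Results.** The justification of mini-batch learning in [11] applies to continuous parameters. Proposition 9 shows that the function computed by a full-graph GCN need not be one of them. No network applied to constantly many random balls can then approximate it on all inputs, however expressive that network is.

### 6.2 Symmetric Normalizations

**Proposition 10.** Let $F$ be Hamiltonian, and let $\alpha_v=1-1/k$ for every $v$. Then $t_{F,\alpha}$ is efficiently estimable if $F$ is not bipartite, and has complexity $\Theta(n^{1/3})$ otherwise.

### 6.3 Boundary Exponents

The relative-interior hypothesis in Theorem 4(c) is needed in both directions. Each $c_\tau$ gives an estimable count for every motif, since $\psi=1$ in (1) with $\mathcal T'=\{\tau\}$. The next example shows the opposite failure.

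**Proposition 11.** Let $F$ consist of two triangles $urr'$ and $uvw$ sharing only $u$, and let $(\alpha_r,\alpha_{r'},\alpha_u,\alpha_v,\alpha_w)=(2,0,1,\frac12,\frac12)$. Then $\alpha\in\mathcal Q_F$, but $t_{F,\alpha}$ is not estimable on arbitrary graphs.

By Theorem 6, this count is estimable on balanced graphs. The counterexample uses a single hub.

## 7 Conclusion

Random balls recover degree ratios through common neighborhoods, and hence along walks of even length. Twisting shows that this accounts for all estimable normalized counts on balanced graphs, and for the relative interior of the scale-free facet on arbitrary graphs.

Two cases are not settled here. On arbitrary graphs, we have not classified the boundary of $\mathcal P_F$ outside the relative interior of $\mathcal Q_F$. We have also not extended Theorem 8 to unbalanced sequences. Proposition 11 shows that hubs create additional obstructions.

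## References

[1] M. Abo Khamis, V. Nakos, D. Olteanu, D. Suciu. Join size bounds using $\ell_p$-norms on degree sequences. arXiv:2306.14075.

[2] S. Assadi, M. Kapralov, S. Khanna. A simple sublinear-time algorithm for counting arbitrary subgraphs via edge sampling. arXiv:1811.07780.

[3] L. Beretta, D. Chakrabarty, C. Seshadhri. Faster estimation of the average degree of a graph using random edges and structural queries. arXiv:2507.06925.

[4] K. Bharat, A. Broder. A technique for measuring the relative size and overlap of public Web search engines. WWW, 1998.

[5] D. Cohen-Steiner, W. Kong, C. Sohler, G. Valiant. Approximating the spectrum of a graph. KDD, 2018.

[6] A. Czumaj, H. Fichtenberger, P. Peng, C. Sohler. Testable properties in general graphs and random order streaming. RANDOM, 2020.

[7] W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NeurIPS, 2017.

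[8] S. Janson, V. Kurauskas. A note on estimating global subgraph counts by sampling. arXiv:2210.11336.

[9] T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.

[10] O. Lachish, A. Levi, I. Newman, F. Reidl. A characterization of one-sided error testable graph properties in bounded degeneracy graphs. arXiv:2604.04466.

[11] T. Maehara, H. NT. Learning on random balls is sufficient for estimating (some) graph parameters. arXiv:2111.03317.

[12] M. Randić. On characterization of molecular branching. J. Am. Chem. Soc. 97, 1975.

[13] D. Ron, G. Tsur. The power of an example: hidden set size approximation using group queries and conditional sampling. ACM Trans. Comput. Theory, 2016.

[14] R. Sato, M. Yamada, H. Kashima. Constant time graph neural networks. arXiv:1901.07868.

[15] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.

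## A Complete Proofs

### A.1 Lemmas 3 and 5

*Proof of Lemma 3.* If $x,y$ have $h$ common neighbors, then $\hat p$ and $\hat q$ have means $p=h/d_x$ and $q=h/d_y$. By Hoeffding's inequality, $O(\delta^{-2}\eta^{-2}\log(1/\eta))$ samples make both errors at most $\delta\eta/20$ with probability at least $1-\eta$.

On this event, $\min(p,q)\ge\delta$ implies $\min(\hat p,\hat q)\ge\delta/2$. Whenever the latter holds, $p/\hat p$ and $q/\hat q$ lie in $[1-\eta/10,1+\eta/10]$. Since $q/p=d_x/d_y$, both claims follow. ∎

*Proof of Lemma 5.* Two adjacent edges of a 2-connected graph lie on a common cycle. Hence vertices joined by an even walk inside a block belong to the same class. This puts a non-bipartite block in one class, and each side of a bipartite block in one class.

Let $B$ be a bipartite block. Every cycle lies in one block, so it uses an even number of edges of $B$. There is therefore a 2-coloring of $V$ that changes color exactly along the edges of $B$. Linked vertices have the same color, because the two edges between them lie in one block. So the sides of $B$ belong to different classes.

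It follows that there is a single class exactly when no block is bipartite. An edge of a bipartite block lies on no odd cycle. In a non-bipartite block, take an odd cycle and an edge outside it. Join the ends of that edge to the cycle by two disjoint, possibly trivial, paths. One of the two arcs of the cycle then completes an odd cycle through the edge.

Finally, all edges of a given block $B$ have the same number of ends in $C$, and every spanning tree has $|V(B)|-1$ edges in $B$. Thus $\sum_{v\in C}\deg_T(v)$ does not depend on $T$. ∎

### A.2 Upper Bounds in Theorems 4 and 6

For Theorem 4, use (1) with $\mathcal T'=\mathcal T$. For Theorem 6, use a single tree $\tau$, so that $\psi=w_{\alpha-c_\tau}$. In a $K$-balanced graph, the degrees in the image of a homomorphism are within a factor $K^{k-1}$ of one another. Therefore
$$\psi(\varphi)=O\Big(\big(\max_vd_{\varphi(v)}\big)^{k-1-\alpha(V)}\Big). \tag{2}$$

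In every case claimed to be bounded, $\psi$ is thus at most a constant $B$. Moreover, $\log\psi$ is a Lipschitz function of the logarithms of the degrees. It suffices to construct a trial with values in $[0,B]$ whose mean is within $O(\epsilon)$ of $t_{F,\alpha}$, and to average $\mathrm{poly}(1/\epsilon)$ trials. Each trial samples $\varphi$ as in (1) and returns zero unless it is a homomorphism. Estimates of $\psi$ are truncated at $B$.

**The bound $O(n^{1/3})$.** We estimate each degree $d_x$ to a small constant relative error, with small constant failure probability. Put $N=\lceil Cn^{1/3}\rceil$ for a large constant $C$.

First test $N$ uniform vertices for adjacency to $x$. If the resulting estimate of $d_x$ is at least $n^{2/3}$, use it. By Chebyshev's inequality, it is accurate with high probability when $d_x\ge n^{2/3}/2$. When $d_x<n^{2/3}/2$, it is unlikely to be used.

Otherwise sample $N$ neighbors of $x$ and count the equal pairs. The indicators are pairwise independent, and the mean count is $\binom N2/d_x$. For $d_x\le2n^{2/3}$ this mean is $\Omega(C^2)$, so Chebyshev's inequality again gives an accurate estimate. For larger $d_x$, this second step is unlikely to be reached.

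**Theorems 4(b) and 6(b).** If $\alpha$ is interior, there is $\kappa>0$ with $\alpha-\kappa e_v\in\mathcal P_F$ for every $v$. Hence $\psi=O((\max_vd_{\varphi(v)})^{-\kappa})$. In Theorem 6(b), the same bound follows from (2).

We may therefore return zero when some degree exceeds $\Delta=\lceil\epsilon^{-1/\kappa}\rceil$. With $O(\Delta\log(\Delta/\epsilon))$ neighbor samples, we either see more than $\Delta$ distinct neighbors or see the whole neighborhood, except with probability $\epsilon$. This gives the required trial.

**Theorems 4(c) and 6(c).** In the estimable case of Theorem 4(c), there is one class, and $\psi$ is unchanged when all degrees are multiplied by one constant. In the estimable case of Theorem 6(c), exactly one class has $\lambda_C=1$. Root $\tau$ in that class. Then $\alpha-c_\tau$ sums to zero on every class.

In both cases, $\psi$ is determined by the degree ratios of linked pairs. The trial calls Overlap on the image of each linked pair. It returns zero if some call returns $\bot$, and otherwise evaluates $\psi$ from the estimated ratios. By Lemma 3, its bias is $O(\eta)$ plus at most the contribution to $t_{F,\alpha}$ of the homomorphisms under which some linked pair is not $\delta$-close. We bound this contribution.

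Call $\varphi$ *$\Lambda$-flat* if the degrees in its image are within a factor $\Lambda$ of one another. In Theorem 6, every homomorphism is $K^{k-1}$-flat. In Theorem 4(c), there is $\kappa>0$ with $\alpha+\kappa(e_u-e_v)\in\mathcal Q_F$ for all $u,v$. Consequently
$$\psi(\varphi)\le|\mathcal T|\Big(\frac{\min_vd_{\varphi(v)}}{\max_vd_{\varphi(v)}}\Big)^\kappa .$$
For $\Lambda=\epsilon^{-1/\kappa}$, the homomorphisms that are not flat contribute $O(\epsilon)$.

Now let $u,u',v$ be consecutive on a cycle of $F$, and fix $\varphi(u)=x$. We count the flat homomorphisms for which $\varphi(u),\varphi(v)$ are not $\delta$-close. Choose the images along the cycle from $u$ to $v$, avoiding $u'$. Then choose the image of $u'$. Finally choose the remaining images, each vertex being adjacent to an earlier one.

There are at most $\delta\Lambda d_x$ choices for $u'$, since its image is a common neighbor of $\varphi(u)$ and $\varphi(v)$. Every other step has at most $\Lambda d_x$ choices. So there are at most $\delta(\Lambda d_x)^{k-1}$ such homomorphisms, each of weight at most $\Lambda^{\|\alpha\|_1}d_x^{-(k-1)}$.

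Averaging over $x$ and summing over the linked pairs gives $O(\delta\Lambda^{k-1+\|\alpha\|_1})$. Take $\delta=\epsilon\Lambda^{-(k-1)-\|\alpha\|_1}$ and $\eta=\epsilon$. The trial then has bias $O(\epsilon)$ and uses $\mathrm{poly}(1/\epsilon)$ queries. ∎

### A.3 Unbounded Counts

For Theorem 6(a), complete graphs give $t_{F,\alpha}(K_n)\sim n^{k-1-\alpha(V)}$.

For Theorem 4(a), let $\alpha\notin\mathcal P_F$. Separation gives a vector $\xi\ge0$ with $\alpha\cdot\xi<\min_\tau c_\tau\cdot\xi$. After perturbing and scaling, we may assume that its entries are positive integers.

Give the edge $uv$ weight $\xi_u+\xi_v$, and let $M$ be the largest weight. Let $F_j$ be the spanning subgraph formed by the edges of weight at most $j$. For each $v$, define
$$I_v=\{(j,U):\ \xi_v\le j<M,\ U\text{ is the component of }F_j\text{ containing }v\},$$
and put $I=\bigcup_vI_v$. The vertex $v$ is isolated in $F_j$ for $j<\xi_v$. Let $T$ be a minimum spanning tree. By Kruskal's algorithm, its weight is $\sum_{j=0}^{M-1}(\mathrm{comp}(F_j)-1)$, where $\mathrm{comp}$ counts components. Hence
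$$|I_v|=M-\xi_v,\qquad |I|=M+\mathrm{weight}(T)-\xi(V).$$

Let the vertex set of $G$ be the disjoint union of the sets $X_v=[N]^{I_v}$. For each edge $uv$ of $F$, join the elements of $X_u$ and $X_v$ that agree on $I_u\cap I_v$.

Let $j_{uv}$ be the first $j$ for which $u$ and $v$ are connected in $F_j$. An element of $X_u$ has $N^{j_{uv}-\xi_v}$ neighbors in $X_v$. This is at most $N^{\xi_u}$, with equality if $uv$ is a lightest edge at $u$. So all degrees in $X_u$ lie in $[N^{\xi_u},kN^{\xi_u}]$.

Distinct elements of $[N]^I$ give distinct homomorphisms by restriction. Also $n\le kN^{M-\xi_r}$, where $r$ minimizes $\xi$. Since $c_{(T,r)}\cdot\xi=\mathrm{weight}(T)-\xi(V)+\xi_r$, we obtain
$$t_{F,\alpha}(G)\ge k^{-1-\|\alpha\|_1}N^{(c_{(T,r)}-\alpha)\cdot\xi}\longrightarrow\infty\qquad(N\to\infty).\qquad∎$$

### A.4 Lemma 7 and the Lower Bounds

*Proof of Lemma 7.* Run the algorithm on the ideal oracle. Using fresh randomness, attach a point of $Z$ to each node. A root receives a uniform point. A child reached through a type-$i$ edge receives a uniform $i$-partner of the point of its parent.

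Each neighbor of $x$ in $G$ accounts for exactly $D(z)$ neighbors of $(x,z)$ in the twist. So the pairs of labels and points form a correctly distributed run on the twist, until an equality or adjacency answer differs. To bound the probability of that event, condition on the ideal run, including its labels.

Each new point is uniform on a set of at least $m^2$ elements. Thus two nodes receive the same point with probability at most $q^2/m^2$.

For adjacency queries, condition also on the sides of the roots, which determine all other sides. If the two labels are nonadjacent, both answers are negative. Suppose instead that they are joined by an edge of type $i$.

If the nodes are joined by a tree path using only type-$i$ edges, the answers agree. For $i=1$, the two points are 1-partners by transitivity. For $i=0$, they have the same first coordinate, and they lie on opposite sides exactly when the path has odd length.

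In all other cases the ideal answer is negative. The coordinate that $i$-partners must share is copied along type-$i$ steps. It is drawn afresh at roots and along steps of the other type. The two nodes therefore inherit it from independent uniform draws, which agree with probability $O(1/m)$. A union bound over the queries completes the proof. ∎

*Proof of the lower bound in Theorem 6(c).* Choose a class $C$ with $\lambda=\lambda_C(\alpha)\notin\{0,1\}$. Let $G$ be the complete graph on $V$, and let $E_0$ consist of the edges of $F$ with exactly one end in $C$. By Lemma 5, $E_0$ is a union of bipartite blocks of $F$. So every cycle of $F$ is consistent.

Let $H_{a,b,m}$ be the twist and put $s=a/b$. Its degrees are $(k-1)bm^2$ over $L$ and $(k-1)am^2$ over $R$.

Fix a tree $\tau$ rooted in $C$, and put $\beta=\alpha-c_\tau$. Then $\beta(V)=0$ and $\beta(C)=\lambda-1$. Sample along $\tau$ in the twist, and let $Y\subseteq V$ be the set of vertices mapped to the same side as the root. The set $Y$ is determined by the labels in $G$.

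Independently of these labels, the root lies over $L$ with probability $s/(1+s)$, and then $w_\beta=s^{\beta(Y)}$. Otherwise $w_\beta=s^{-\beta(Y)}$. By (1) and the coupling of Lemma 7,
$$\lim_{m\to\infty}t_{F,\alpha}(H_{a,b,m})=f(s):=\frac1{1+s}\sum_{Y\subseteq V}\pi_Y\big(s^{1+\beta(Y)}+s^{-\beta(Y)}\big).$$
Here $\pi_Y\ge0$ is the probability that the labels give the set $Y$ and the ideal oracle confirms every edge of $F$. It does not depend on $s$.

The identity labeling has positive probability, passes every test, and gives $Y=C$. Thus $s^\lambda$ has a positive coefficient in $(1+s)f(s)$. Distinct real powers of $s$ are linearly independent on every interval. Since $\lambda\notin\{0,1\}$, the function $f$ is not constant on $(1,K)$.

Choose rationals $s,s'\in(1,K)$ with $f(s)\ne f(s')$. Write them as $a/b$ and $a'/b'$ with $a+b=a'+b'$. For $m$ a multiple of $aba'b'$, both twists have $k(a+b)m^3$ vertices. Any sufficiently large $n$ can be reached by adding $O(m^2)$ isolated vertices. This changes the counts by $o(1)$, and $q$ queries hit an added vertex with probability $O(q/m)$.

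An estimator with $\epsilon<\min\{1/4,|f(s)-f(s')|/3\}$ distinguishes the two graphs with advantage at least $1/2$. They have the same ideal oracle, so Lemma 7 gives $q=\Omega(m)=\Omega(n^{1/3})$. ∎

*Proof of the lower bound in Theorem 4(c).* A point in the relative interior of $\mathcal Q_F$ is a convex combination of all the $c_\tau$ with positive coefficients. Hence $\lambda_C(\alpha)>0$ for every class. If some edge lies on no odd cycle, there are at least two classes, so $0<\lambda_C(\alpha)<1$. The preceding proof applies. ∎

### A.5 Theorem 8

We use two facts about a $K$-balanced graph without isolated vertices. First, $\sum_xW(x,y)\le K$. So after $h$ steps from a uniform vertex, the law of the walk is at most $K^h$ times the uniform law. Second, for an edge $xy$,
$$W^{2j}(x,y)\le\max_{z\sim y}1/d_z\le K^2/d_x. \tag{3}$$
In particular, $\rho\le K^2$.

**Condition 1 implies condition 2.** Define a procedure Compare$(x,y)$ with parameters $J,\delta,N,\eta$. For each $j\le J$, it draws $N$ random walks $x=x_0,\dots,x_{2j-2}$ and sets $x_{2j}=y$. For each walk, it calls Overlap on the pairs $(x_{2h},x_{2h+2})$ with $0\le h<j$. It returns the product of the answers for the first walk with no answer $\bot$. If there is no such walk, it returns $\bot$.

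On every graph, with probability at least $1-J^2N\eta$, all calls satisfy the conclusions of Lemma 3. The output is then $\bot$ or $d_x/d_y$ up to a factor $e^{\pm J\eta}$.

Suppose the graph is $K$-balanced and $xy$ is an edge with $\rho(x,y)>\gamma$. Choose $J$ with $K^22^{-J}\le\gamma/2$. By (3), some $j\le J$ has $d_xW^{2j}(x,y)\ge\gamma/2$. All degrees within distance $2J$ of $x$ lie between $K^{-2J}d_x$ and $\Delta=K^{2J}d_x$. So there are at least $c\,d_x^{2j-1}$ walks of length $2j$ from $x$ to $y$, where $c=c(\gamma,K)>0$.

For a given $h$, at most $\delta\Delta^{2j-1}$ of these walks have $x_{2h},x_{2h+2}$ not $\delta$-close. To see this, choose the walk forward from $x$ to $x_{2h}$, then backward from $y$ to $x_{2h+2}$, and choose the common neighbor last. For $\delta$ small in terms of $\gamma$ and $K$, at least half of the walks therefore have all these pairs close.

An initial segment $x_0,\dots,x_{2j-2}$ extends to at most $\Delta$ such walks, and is sampled with probability at least $\Delta^{-(2j-2)}$. So each sampled walk has all its pairs close with probability at least $\frac c2(d_x/\Delta)^{2j-1}$, a positive constant. Choosing $N$ large and then $\eta$ small makes Compare accurate, and different from $\bot$, with probability as close to one as desired.

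Now fix $F$, $\alpha\in\mathcal Q_F$ and $\epsilon>0$. Choose $\gamma$ with $\mu_{G_i}(\rho\le\gamma)\le\epsilon$ for all large $i$. Sample $\varphi$ as in (1) with $\mathcal T'=\mathcal T$, returning zero if the root is isolated. Call Compare on the image of every tree edge. Return $\bot$ if any call does. Otherwise evaluate the integrand of (1) from the estimated ratios, which determine $\psi$ because $\alpha$ is scale-free.

Count $\bot$ as zero. With suitable parameters, the mean output on any graph is within $O(\epsilon+\Pr[\bot])$ of $t_{F,\alpha}$. On $G_i$, the image of each tree edge has law at most $K^k\mu_{G_i}$, so $\Pr[\bot]=O(\epsilon)$.

Indistinguishability gives $\Pr[\bot]=O(\epsilon)+o(1)$ on $H_i$, and shows that the two mean outputs differ by $o(1)$. Hence $\limsup_i|t_{F,\alpha}(G_i)-t_{F,\alpha}(H_i)|=O(\epsilon)$. Let $\epsilon\to0$.

**Condition 2 implies condition 3.** Take $F=K_2$ and $\alpha=(\frac12,\frac12)$.

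**Condition 3 implies condition 1.** Suppose condition 1 fails. Pass to a subsequence along which the law of $\rho$ converges weakly to a law with an atom of mass $p>0$ at zero. Outside this subsequence we will take $H_i=G_i$.

Choose $\gamma_i\to0$ so slowly that $\mu_{G_i}(\rho\le\gamma_i)\to p$. Then
$$\lim_{\gamma\to0}\limsup_i\mu_{G_i}(\gamma_i<\rho\le\gamma)=0. \tag{4}$$
Let $E_0$ be the set of edges of $G_i$ with $\rho\le\gamma_i$, and write $n=|V(G_i)|$. Sums over $E_0$ below include both orientations.

*Claim.* Fix $\ell\ge2$, and let $x_0,\dots,x_\ell$ be a random walk in $G_i$ from a uniform vertex. The probability that $x_\ell x_0$ is an edge completing an inconsistent closed walk tends to zero.

Rotating the closed walk changes its probability by a factor at most $K^\ell$. An inconsistent closed walk contains a type-0 edge. Up to a constant factor, we may therefore assume that $x_\ell x_0\in E_0$. If $\ell$ is even, the probability is at most
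$$\frac1n\sum_{(x,y)\in E_0}W^\ell(x,y)\le\frac1n\sum_{(x,y)\in E_0}2^{\ell/2}\rho(x,y)W(x,y)\le2^{\ell/2}\gamma_i .$$

If $\ell$ is odd, the closed walk has even length, so some edge $x_hx_{h+1}$ has type 1. Fix $h$ and $\gamma>0$. The walks with $\gamma_i<\rho(x_h,x_{h+1})\le\gamma$ have total probability at most $K^\ell\mu_{G_i}(\gamma_i<\rho\le\gamma)$. The other walks satisfy
$$W(x_h,x_{h+1})\le\gamma^{-1}\sum_{j\ge1}2^{-j}W^{2j}(x_h,x_{h+1}).$$
Substituting this for one step bounds their total probability by
$$\frac1{\gamma n}\sum_{(x,y)\in E_0}\sum_{j\ge1}2^{-j}W^{\ell-1+2j}(x,y)\le\frac{2^{(\ell-1)/2}\gamma_i}{\gamma}.$$
Let $i\to\infty$ and then $\gamma\to0$, using (4). This proves the claim.

We next compare $G_i$ with the ideal oracle of $(G_i,E_0)$. For a $q$-query algorithm, sample in advance the labels of $q$ complete $q$-ary trees of depth $q$. Both oracles can answer all sampling queries from this fixed forest. Their answers can differ only if some pair of nodes is of one of three kinds.

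- The nodes have the same label. This has probability $o(1)$, since the minimum degree tends to infinity.
- They lie in different trees and have adjacent labels. This has probability at most $K^q\max_xd_x/n=o(1)$.
- They lie in one tree and close an inconsistent walk. Reversing a step changes its probability by a factor at most $K$. So the labels on the tree path have law at most $K^{O(q)}$ times that of a walk from a uniform vertex, and the claim gives probability $o(1)$.

There are boundedly many pairs. By Lemma 7, $(G_i)$ is therefore indistinguishable from its twists $(H_i)$ with $a=4$, $b=1$ and $m=4i$.

It remains to compare the Randić indices. The sum of $(D(z)D(z'))^{-1/2}$ over ordered pairs of 1-partners is $|Z|$. Over ordered pairs of 0-partners it is $2\sqrt{ab}\,|Z|/(a+b)$, which here equals $\frac45|Z|$. Thus
$$\mathrm{Ra}(G_i)-\mathrm{Ra}(H_i)=\frac1{5n}\sum_{(x,y)\in E_0}\frac1{\sqrt{d_xd_y}}\ge\frac{\mu_{G_i}(E_0)}{5\sqrt K}\longrightarrow\frac p{5\sqrt K}>0 .$$
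So condition 3 fails. ∎

### A.6 Proofs for Applications

*Proof of Proposition 9.* The parameter is $t_{F,\alpha}$ for the path with $\ell$ edges and $\alpha=(\theta,1,\dots,1,1-\theta)$. This vector is a convex combination of the two vectors $c_\tau$ rooted at the ends, so Theorem 4(a) gives the upper bound.

The classes are single vertices, and the first has $\lambda_C=\theta$. Theorem 6(c) gives the lower bound. In the graphs used there, all but an $O(1/m)$ fraction of the vertices have degree $\Theta(m^2)$, and the rest are isolated. Adding self-loops therefore changes the parameter by $o(1)$. ∎

*Proof of Proposition 10.* Delete a uniform edge from a Hamiltonian cycle, and root the resulting path independently according to a distribution $\nu$ on $V$. Then $\mathbb E\,c_\tau(v)=1-2/k+\nu(v)$.

The uniform distribution gives $\alpha$, and nearby distributions give a neighborhood of $\alpha$ in the scale-free hyperplane. So Theorem 4(c) applies. Since $F$ is 2-connected, every edge lies on an odd cycle exactly when $F$ is not bipartite. ∎

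*Proof of Proposition 11.* The vector $\alpha$ is the average of $c_\tau$ for the tree with arcs $r\to r'$, $r\to u$, $u\to v$, $v\to w$, and for the same tree with $v,w$ exchanged. We have
$$t_{F,\alpha}(G)=\frac1n\sum_y\frac{S_1(y)S_2(y)}{d_y},\qquad S_1(y)=\sum_{(x,x')}d_x^{-2},\qquad S_2(y)=\sum_{(x,x')}(d_xd_{x'})^{-1/2},$$
where $y$ is non-isolated and the inner sums run over ordered adjacent pairs of neighbors of $y$.

Let $\Gamma$ be the twist of a single type-0 edge. It is bipartite, has $N=2(a+b)m^3$ vertices of degree $\Theta(m^2)$, and satisfies $\mathrm{Ra}(\Gamma)=2\sqrt{ab}/(a+b)$. Form $G$ by adding a perfect matching on $N$ new vertices, and then a hub adjacent to all $2N$ vertices.

At the hub, $S_1=N(\frac14+o(1))$ and $S_2=N(\frac12+\mathrm{Ra}(\Gamma)+o(1))$. At every other vertex $y$, all triangles contain the hub. At a matching vertex, $S_1=O(1)$ and $S_2=N^{-1/2}$. At a vertex of $\Gamma$, $S_1=O(m^{-2})$ and $S_2=O(m/\sqrt N)$. So only the hub contributes in the limit, and
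$$t_{F,\alpha}(G)=\frac1{32}+\frac{\mathrm{Ra}(\Gamma)}{16}+o(1).$$

Boundedly many queries to $G$ can be simulated by queries to $\Gamma$, with error probability $o(1)$ and without knowing $a$, $b$ or $m$. A uniform vertex, or a neighbor of the hub, is simulated by choosing with equal probability a uniform vertex of $\Gamma$ or a fresh matching vertex. A neighbor of a matching vertex is its mate or the hub, with equal probability. A neighbor of a vertex of $\Gamma$ is the hub with probability only $O(m^{-2})$.

By Lemma 7, the sequences obtained from $(a,b)=(1,1)$ and $(a,b)=(4,1)$ are indistinguishable. Their counts differ by $1/80+o(1)$, so the count is not estimable. ∎
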